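# Safe Reinforcement Learning with Sample Complexity Linear in the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe exploration in constrained Markov decision processes whose unknown dynamics lie in a reproducing kernel Hilbert space. Vignola et al. (2026) find an $\varepsilon$-optimal reachable policy, without constraint violations, in $O(T^6\gamma^3/\varepsilon^2)$ episodes of length $T$. Their result requires the maximum information gain to satisfy $\gamma_m^3=o(m)$. We give an algorithm that needs $\tilde O(T^2\gamma/\varepsilon^2)$ episodes for every kernel with polynomial covering numbers, including Matérn kernels of every smoothness. A lower bound for each kernel shows that the dependence on $T$, $\gamma$ and $\varepsilon$ is optimal up to logarithmic factors, even without constraints. The main ingredient is a dynamics estimator whose confidence multiplier stays polylogarithmic although policies are chosen adaptively from its output.

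## 1 Introduction

An agent that learns on a physical system must certify a policy before running it. Safe exploration is therefore sequential: the data collected so far determine which policies are certified, and these policies determine which data can be collected next.

This adaptivity is expensive in existing analyses. Under adaptive sampling, Gaussian process (GP) confidence intervals are inflated by the square root of the information gain $\gamma$. For the GP posterior mean, this inflation cannot be avoided in general (Lattimore, 2023; Hu and Simchi-Levi, 2026a). The analysis of the SBSRL algorithm by Vignola et al. (2026) pays for it twice. Their Theorem 2 guarantees termination once $n\ge C\gamma_{nT}^3/\varepsilon^2$, and their proof gives $C$ of order $T^6$. For a Matérn kernel of smoothness $\nu$ on $p$ features, this is informative only when $\nu>p$.

We remove the inflation by changing the estimator. *Reconciled Safe Reinforcement Learning* (RSRL) keeps a chain of logarithmically many estimators, each trained on its own rollouts. The planner sees only the first. When two neighbors in the chain disagree, both are corrected. We show that these corrections never reach the last estimator. Its data therefore have no influence on the policies, and its non-adaptive accuracy passes down the chain.

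**Our contribution.**

- We construct a confidence band with a polylogarithmic multiplier that is valid for any policy selection rule based on the band (Theorem 1).
- We prove that RSRL is safe throughout learning and returns an $\varepsilon$-optimal reachable policy after $\tilde O(T^2\gamma/\varepsilon^2)$ episodes (Theorems 2 and 3). It plans with one model and competes with a set of policies at least as large as that of SBSRL.
- We prove a matching lower bound (Theorem 4).

| | Episodes | Matérn kernel, dependence on $\varepsilon$ | $\nu=5/2,\ p=2$ |
|---|---|---|---|
| Vignola et al. (2026) | $O(T^6\gamma^3/\varepsilon^2)$ | $\varepsilon^{-(2\nu+p)/(\nu-p)}$, only for $\nu>p$ | $\varepsilon^{-14}$ |
| Theorem 3 | $\tilde O(T^2\gamma/\varepsilon^2)$ | $\varepsilon^{-2-p/\nu}$, for all $\nu>0$ | $\varepsilon^{-2.8}$ |
| Theorem 4 | $\tilde\Omega(T^2\gamma/\varepsilon^2)$ | $\varepsilon^{-2-p/\nu}$ | $\varepsilon^{-2.8}$ |

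## 2 Related Work

**Safety in CMDPs.** As et al. (2025) and Wendl et al. (2026) prove safety and optimality for constrained Markov decision processes (CMDPs) with GP dynamics models. The closest work is Vignola et al. (2026), whose bound is, to our knowledge, the best available in our setting. We take from them the problem, the reachable comparator set, and the exploration constraint whose infeasibility signals termination (see also Prajapat et al., 2025). Certifying safety through an uncertainty penalty on a single model follows Wendl et al. (2026).

**Learning kernelized dynamics.** Without constraints, the regret bound of Kakade et al. (2020) corresponds to order $\gamma^2/\varepsilon^2$ episodes, so our dependence on $\gamma$ improves on this case too. Flynn et al. (2026) obtain a $\sqrt\gamma$ dependence for unconstrained *Bayesian* regret. Hu and Simchi-Levi (2026b) find minimax rates in a different model, where transition densities lie in a Sobolev space. Our use of the Hellinger distance to save horizon factors follows Foster et al. (2021) and Wang et al. (2024). Our lower bound embeds the hard bandit functions of Ma and Scarlett (2026) in a dynamical system.

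**Confidence under adaptivity.** Kernel bandit algorithms avoid inflated intervals through layering and elimination (Auer, 2002; Valko et al., 2013). These methods shrink a set of candidates, whereas a safe set must grow through many data-dependent steps. Our estimator draws on three other ideas:

- bounding overfitting by the description length of a list of corrections (Blum and Hardt, 2015; Dwork et al., 2015);
- the perceptron potential (Novikoff, 1962);
- using a fresh batch in each step of an iterative solver (Gross, 2011).

We have not found the chain of mutually correcting estimators in earlier work. Lemma 4 is a simple variant of the matrix concentration with changing normalization of Goranci et al. (2026).

## 3 Problem Setting

### 3.1 Constrained Markov Decision Processes

Let $\mathcal X=\mathbb R^{d_x}$, $\mathcal A\subseteq\mathbb R^{d_a}$ and $\mathcal Z=\mathcal X\times\mathcal A$. An episode starts at $x_0\sim\rho_0$ and evolves as
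$$x_{t+1}=f^\star(z_t)+w_t,\qquad z_t=(x_t,\pi(x_t)),\qquad t=0,\dots,T-1.$$
The policy $\pi$ belongs to a class $\Pi$ of measurable, possibly time-dependent maps. Only $f^\star$ is unknown. The reward $r$ and cost $c$ take values in $[0,G]$. For $g\in\{r,c\}$, let $J_g(\pi,f)=\mathbb E_\pi^f\sum_{t<T}g(z_t)$, where $\mathbb E^f_\pi$ refers to running $\pi$ under dynamics $f$. A policy is *safe* if $J_c(\pi,f^\star)\le d$.

### 3.2 Objective

The agent must execute only safe policies, stop after few episodes, and return a safe, near-optimal policy. As in Vignola et al. (2026), we count episodes and assume that planning problems for a known model can be solved, with measurable choices of solutions.

### 3.3 Assumptions

**Assumption 1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2I)$.

**Assumption 2 (RKHS with bounded norm).** For a known continuous mean $\mu$, continuous kernel $k$ and constant $B>0$, we have $\|f_j^\star-\mu_j\|_k\le B$ for all $j\in[d_x]$. Moreover, $k(z,z)\le\sigma_{\max}$.

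**Assumption 3 (Safe initialization).** A nonempty set $\Pi_{\rm prior}\subseteq\Pi$ of safe policies is known.

These follow from Assumptions 1–4 of Vignola et al. (2026), with the same $\Pi_{\rm prior}$. We do not impose their growth condition on the information gain.

## 4 Background

**Features and information gain.** Put $\psi(z)=(B/\sigma_w)k(z,\cdot)$ and $\kappa^2=B^2\sigma_{\max}/\sigma_w^2$, so that $\|\psi(z)\|\le\kappa$. Each transition gives a response $y=(x_{t+1}-\mu(z_t))/\sigma_w$ with
$$y_j=\langle\theta_j,\psi(z_t)\rangle+\bar w_j,\qquad \theta_j=(f^\star_j-\mu_j)/B,\qquad \bar w=w_t/\sigma_w.$$
Here $\|\theta_j\|\le1$ and $\bar w$ is standard Gaussian. We write $\|v\|_V^2=\langle v,Vv\rangle$ and define
$$\gamma_m(k)=\sup_{z_1,\dots,z_m}\tfrac12\log\det\big(I+\sigma_w^{-2}[k(z_i,z_{i'})]_{i,i'}\big),\qquad \Gamma_m=\gamma_m(B^2k).$$
Thus $\Gamma_m=\sup\frac12\log\det(I+\sum_i\psi(z_i)\psi(z_i)^\top)\le\max\{1,B^2\}\gamma_m(k)$.

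Let $K(\eta)$ be the least size of a subset of $\mathcal Z$ whose image under $\psi$ is an $\eta$-net of $\psi(\mathcal Z)$. The kernel has *polynomial covering numbers* if $K(\eta)$ is bounded by a polynomial in $1/\eta$. This holds for every Hölder continuous kernel composed with a bounded finite-dimensional feature map. It covers all the kernel examples of Vignola et al. (2026).

**Confidence bands.** A *band* is a pair $(\mu_n,b_n)$ consisting of a model $\mu_n$ and a continuous function $b_n\ge0$. It is *valid* if $\|f^\star(z)-\mu_n(z)\|\le\sigma_wb_n(z)$ for all $z$. The standard example is the following.

**Lemma 1** (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017; as in Lemma 1 of Vignola et al., 2026). *Let $\mu_n^{\rm GP}$ and $\sigma_n$ be the GP posterior mean and vector of standard deviations after $n$ episodes. Let $\beta_n=B+\sqrt{2(\gamma_{nT}(k)+1+\log(d_x/\delta))}$. With probability at least $1-\delta$, all the bands $(\mu_n^{\rm GP},\beta_n\|\sigma_n\|/\sigma_w)$ are valid.*

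**Uncertainty of a policy.** We measure the uncertainty along a trajectory by a truncated sum of squares:
$$Y_b=\min\Big\{1,\sum_{t<T}b(z_t)^2\Big\},\qquad U_b(\pi,f)=\mathbb E^f_\pi Y_b.$$
Because of the truncation, this quantity transfers between models at a constant cost.

**Lemma 2.** *If $\|f(z)-f'(z)\|\le\sigma_wb(z)$ for all $z$, then for all $\pi$ and $g\in\{r,c\}$,*
$$U_b(\pi,f')\le9U_b(\pi,f),\qquad |J_g(\pi,f)-J_g(\pi,f')|\le2TG\sqrt{U_b(\pi,f)}.$$

The proof is in Appendix B. We abbreviate $U_n(\pi)=U_{b_n}(\pi,\mu_n)$ and $U_n^\star(\pi)=U_{b_n}(\pi,f^\star)$.

## 5 Algorithm

RSRL runs for at most $N$ rounds. Given $\delta\in(0,1/2)$, set $\eta=(NT)^{-1/2}$, assume that $K=K(\eta)$ is finite, and define
$$Q=\lceil8\log(4+4NT\kappa^2)\rceil,\qquad D=QNTd_x,\qquad L=\lceil\log_2(8D)\rceil,$$
$$\Lambda=\log(13LQN^2Kd_x/\delta),\qquad h=2\sqrt\Lambda,\qquad\tau=\frac1{8\Lambda},\qquad\beta=L(24+h).$$
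Fix a net $\mathcal Z_0\subseteq\mathcal Z$ of size $K$. Let $\phi(z)$ be the element of $\psi(\mathcal Z_0)$ nearest to $\psi(z)$, with ties broken in a fixed order.

**Collecting data.** In round $n$, the policy $\pi_n$ is run $1+LQ$ times. There is one *reference* rollout, and one rollout for each *level* $\ell\in[L]$ and *batch* $q\in[Q]$.

Start with $V_0=I$ and write $s_n(z)=\|\phi(z)\|_{V_n^{-1}}$. Within each rollout of round $n$, successively give step $t$ the largest weight $\omega_t\in[0,1]$ for which $\sum_{t'\le t}\omega_{t'}s_n(z_{t'})^2\le\tau$. The *design matrix* of the rollout, $X=\sum_t\omega_t\phi(z_t)\phi(z_t)^\top$, then satisfies
$$\operatorname{tr}(V_n^{-1}X)=\min\Big\{\tau,\sum_ts_n(z_t)^2\Big\}.\tag{1}$$
Let $V_n$ be $I$ plus the reference design matrices of the rounds before $n$. Define $V_n^{\ell,q}$ in the same way from the rollouts of level $\ell$ and batch $q$. The algorithm checks that
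$$\tfrac14V_n\preceq V_n^{\ell,q}\preceq4V_n\qquad\text{for all }\ell,q.\tag{2}$$

**The estimator of one level.** Level $\ell$ has room for $QNT$ transitions $i$, each with a feature $\phi_i$, a weight $\omega_i$ and responses $y^\ell_{i,j}$. It also keeps a *correction* $u^\ell\in\mathbb R^D$, indexed like the responses. The correction starts at zero and persists across rounds.

Let $\mathcal I_q$ be the set of transitions of batch $q$ collected before round $n$. For a coordinate $j$, start from $\vartheta_0=0$ and compute, for $q=1,\dots,Q$,
$$\vartheta_q=\vartheta_{q-1}+(4V_n)^{-1}\Big(\sum_{i\in\mathcal I_q}\omega_i\phi_i(y^\ell_{i,j}+u^\ell_{i,j})-V_n^{\ell,q}\vartheta_{q-1}\Big).\tag{3}$$
The prediction of level $\ell$ is $g_j^\ell(z)=\langle\phi(z),\vartheta_Q\rangle$. It is linear in $y^\ell+u^\ell$. To describe its coefficient vector $\alpha^\ell_{n,z,j}\in\mathbb R^D$, set
$$p_Q=\phi(z),\qquad v_q=(4V_n)^{-1}p_q,\qquad p_{q-1}=p_q-V_n^{\ell,q}v_q.\tag{4}$$
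The entry of $\alpha^\ell_{n,z,j}$ at $(i,j)$ is $\omega_i\langle v_q,\phi_i\rangle$ for $i\in\mathcal I_q$. All other entries are zero.

Apart from $V_n$, the vector $v_q$ depends only on the batches $q'>q$. This allows us to use all $T$ transitions of a rollout, although later states depend on earlier noise.

**Reconciling the levels.** Levels $\ell$ and $\ell+1$ *conflict* at $(z,j)\in\mathcal Z_0\times[d_x]$ if
$$|g_j^\ell(z)-g_j^{\ell+1}(z)|>(24+h)s_n(z).$$
A conflict requires $s_n(z)>0$, since otherwise $\phi(z)=0$. While a conflict exists, take the smallest such $\ell$ and its first conflict $(z,j)$ in a fixed order. Let $\varsigma$ be the sign of $g_j^\ell(z)-g_j^{\ell+1}(z)$, update
$$u^\ell\leftarrow u^\ell-2\varsigma h\,\frac{\alpha^\ell_{n,z,j}}{s_n(z)},\qquad u^{\ell+1}\leftarrow u^{\ell+1}+\varsigma h\,\frac{\alpha^{\ell+1}_{n,z,j}}{s_n(z)},\tag{5}$$
and recompute the predictions. When no conflict remains, publish the band
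$$\mu_n(z)=\mu(z)+\sigma_wg^1(z),\qquad b_n(z)=\sqrt{d_x}\,\beta\big(\|\psi(z)\|_{V_n^{-1}}+2\eta\big).\tag{6}$$

**Enforcing safety and exploration.** For a target accuracy $\varepsilon>0$, let $d_\sigma=(\varepsilon/(26TG))^2$ and
$$\Pi^n_{\rm safe}=\Pi_{\rm prior}\cup\big\{\pi\in\Pi:\ J_c(\pi,\mu_n)+2TG\sqrt{U_n(\pi)}\le d\big\}.$$
The planning problem of round $n$ is
$$\max_{\pi\in\Pi^n_{\rm safe}}J_r(\pi,\mu_n)\quad\text{s.t.}\quad U_n(\pi)\ge d_\sigma.\tag{7}$$

> **Algorithm 1: RSRL.** For $n=0,\dots,N-1$:
>
> 1. If (2) fails, return a policy in $\Pi_{\rm prior}$.
> 2. Reconcile the levels and publish the band (6).
> 3. If (7) is infeasible, return a maximizer $\hat\pi$ of $J_r(\cdot,\mu_n)$ over $\Pi^n_{\rm safe}$.
> 4. Otherwise, let $\pi_n$ solve (7) and run it $1+LQ$ times.
>
> If all $N$ rounds are completed, return a policy in $\Pi_{\rm prior}$.

## 6 Results

Assumptions 1–3 are in force throughout, and all proofs are in the appendices. The first result concerns the estimator alone.

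**Theorem 1 (Calibration).** *Suppose the decision to stop and the policy $\pi_n$ are arbitrary measurable functions of the bands published so far. With probability at least $1-\delta$, in every round that is reached, check (2) passes, reconciliation ends, and*
$$|f^\star_j(z)-\mu_{n,j}(z)|\le\sigma_wb_n(z)/\sqrt{d_x}\qquad\text{for all }z\in\mathcal Z,\ j\in[d_x].$$
*In particular, every published band is valid.*

The multiplier $\beta=O(L\sqrt\Lambda)$ does not involve the information gain.

**Theorem 2 (Safety).** *With probability at least $1-\delta$, every policy in every set $\Pi^n_{\rm safe}$ is safe. Hence all policies executed or returned by RSRL are safe.*

For optimality, we use the comparator of Vignola et al. (2026).

**Definition 1.** Let $\Pi^\star_\xi=\{\pi\in\Pi:J_c(\pi,f^\star)\le d-\xi\}$. Its *reachable part* $\Pi_\xi^{\star,c}$ consists of the policies joined to $\Pi_{\rm prior}$ by a path in $\Pi_\xi^\star$ that is continuous in the supremum norm.

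**Theorem 3 (Optimality).** *Suppose that*
$$N\ \ge\ 3\cdot10^5\,d_x\beta^2\,\frac{T^2G^2(1+\Gamma_{NT})}{\varepsilon^2}.\tag{8}$$
*With probability at least $1-2\delta$, the conclusion of Theorem 2 holds, together with the following.*

1. *RSRL stops in step 3 after fewer than $(1+LQ)N$ episodes.*
2. *The returned policy satisfies $J_r(\pi,f^\star)-J_r(\hat\pi,f^\star)\le\varepsilon$ for every $\pi\in\Pi_\varepsilon^{\star,c}$.*

*If $k$ has polynomial covering numbers, then (8) has a solution for every $\varepsilon>0$, and $(1+LQ)\beta^2$ is polylogarithmic in $N$, $T$, $d_x$, $\kappa$ and $1/\delta$.*

The comparator has margin $\varepsilon$. The guarantee for SBSRL needs a margin greater than $\varepsilon+\Delta_\zeta$, where $\Delta_\zeta>0$ is its constraint tightening.

For kernels with no covering bound, the same planner can use the GP band. The next result therefore improves Theorem 2 of Vignola et al. (2026) on every instance that their theorem covers.

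**Proposition 1.** *Run steps 3 and 4 with the band of Lemma 1 and one rollout per round. Suppose $N>9\big(4d_x\beta_N^2\gamma_{NT}(k)+2\log(1/\delta)\big)/d_\sigma$, a condition of order $T^2\gamma^2/\varepsilon^2$. With probability at least $1-2\delta$, this algorithm is safe, stops after fewer than $N$ episodes, and satisfies claim 2 of Theorem 3.*

The band (6) also controls cumulative regret. Write $W=37d_x\beta^2(1+\Gamma_{NT})$.

**Proposition 2 (Regret).** *Fix any $N$. Change step 3 so that, when (7) is infeasible, RSRL continues with a policy $\pi_n$ maximizing $J_r(\pi,\mu_n)+2TG\sqrt{U_n(\pi)}$ over $\Pi^n_{\rm safe}$. With probability at least $1-2\delta$, all executed policies are safe and, for every $\pi\in\Pi^{\star,c}_\varepsilon$,*
$$\sum_{n<N}\big(J_r(\pi,f^\star)-J_r(\pi_n,f^\star)\big)\le TG\big(8\sqrt{NW}+9W/d_\sigma\big).$$

The regret summed over episodes is $1+LQ$ times this sum.

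Finally, for fixed $d_x$ and polynomial covering numbers, condition (8) is necessary up to logarithmic factors.

**Theorem 4 (Lower bound).** *Let $k$ be any continuous kernel on a compact set $\mathcal A$, viewed as a kernel on $\mathbb R\times\mathcal A$. Let $T\ge2$ and $0<\varepsilon\le TG/26$, and suppose that*
$$\frac{T^2G^2}{\varepsilon^2}\ \le\ n\ \le\ \frac{T^2G^2}{\varepsilon^2}\cdot\frac{\Gamma_{nT}}{1352\,(1+\log(1+nT\kappa^2))}.$$
*There is a family of CMDPs that satisfy Assumptions 1–3, differ only in $f^\star$, and have $\Pi_\varepsilon^{\star,c}=\Pi$, with the following property. Every algorithm using at most $n$ episodes returns an $\varepsilon$-optimal policy with probability less than $1/2$ on some member of the family.*

For the Matérn kernel of smoothness $\nu$ on $[0,1]^p$, we have $\Gamma_m=\Theta(m^{p/(2\nu+p)})$ (Janz et al., 2026). Composition with a feature map into $[0,1]^p$ cannot increase $\Gamma_m$. Substituting into Theorems 3 and 4 gives the minimax rate.

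**Corollary 1.** *Consider Matérn kernels of smoothness $\nu>0$ composed with continuous feature maps into $[0,1]^p$. With all parameters other than $T\ge2$ and $\varepsilon\le TG/26$ fixed, the minimax number of episodes for safe exploration is*
$$\tilde\Theta\big(T^{2+3p/(2\nu)}\,\varepsilon^{-2-p/\nu}\big)\qquad\text{as }T^{3/2}/\varepsilon\to\infty.$$

## 7 Conclusion

For kernels with polynomial covering numbers, safe exploration takes $\tilde O(T^2\gamma/\varepsilon^2)$ episodes. The lower bound has no active constraint, so safety costs at most logarithmic factors in the worst case.

These results are statistical, and we report no experiments. RSRL needs a planning oracle and scans a net whose size is exponential in the feature dimension. Its constants and logarithmic factors are large, so Proposition 1 may be preferable when $\gamma$ is itself polylogarithmic. An efficient implementation and the optimal dependence on $d_x$ remain open.

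## A Discussion

### A.1 Lower Bounds for Adaptive Confidence Intervals

The lower bounds of Lattimore (2023) and Hu and Simchi-Levi (2026a) use designs that react to the raw observations. In Theorem 1, the policy reacts only to the published bands. The data of levels $2,\dots,L$ reach the planner only through the updates (5), so those lower bounds do not apply.

### A.2 Keeping the Sampled Constraints

The safety certificate of SBSRL can be used with our band. Draw its dynamics samples, one of which is $\zeta$-close to $f^\star$ with probability at least $1-\delta$, and condition on them. Clip coordinate $j$ of each sample to $\mu_{n,j}\pm\sigma_wb_n/\sqrt{d_x}$, obtaining $f_n^m$. Certify $\Pi_{\rm prior}$ and every $\pi$ with $J_c(\pi,f_n^m)\le d-\Delta_\zeta$ for all $m$.

On the event of Theorem 1, clipping preserves $\zeta$-closeness, so the safety proof of Vignola et al. (2026) applies. Lemma 2 gives $J_c(\pi,f_n^m)\le J_c(\pi,\mu_n)+2TG\sqrt{U_n(\pi)}$. The proofs in Appendices D and E then give the same episode bound, with comparator $\Pi^{\star,c}_{\varepsilon+\Delta_\zeta}$.

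## B Technical Lemmas

We draw in advance the initial states and noise of all rollouts in all $N$ rounds. Let $\bar w^\ell\sim\mathcal N(0,I_D)$ be the normalized noise of level $\ell$. Let $\mathcal F_n$ be generated by the randomness of the rounds before $n$.

**Proof of Lemma 2.** Let $P$ and $P'$ be the laws of $(x_0,\dots,x_T)$ under $f$ and $f'$. Write $U=U_b(\pi,f)$ and take expectations under $P$. Define
$$e_t=\frac{f'(z_t)-f(z_t)}{\sigma_w},\qquad I_t=\mathbf 1\Big\{\sum_{t'\le t}b(z_{t'})^2\le1\Big\},$$
$$Z=\exp\Big(\frac12\sum_tI_t\big(\langle e_t,\bar w_t\rangle-\tfrac12\|e_t\|^2\big)\Big).$$
Then $\mathbb EZ^2=1$ and $\sum_tI_t\|e_t\|^2\le Y_b$. Hence
$$\mathbb E[1-Z]\le-\mathbb E\log Z\le U/4,\qquad\mathbb E(Z-1)^2=2\,\mathbb E[1-Z]\le U/2.$$
The event $A=\{I_{T-1}=0\}$ has probability at most $U$, and $Z^2=dP'/dP$ outside $A$. For $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, the Cauchy–Schwarz inequality gives
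$$\tfrac12H^2\le1-\mathbb E[Z\mathbf 1_{A^c}]=\mathbb E[1-Z]+P(A)+\mathbb E[(Z-1)\mathbf 1_A]\le\frac U4+U+\frac U{\sqrt2}\le2U.$$
Thus $H\le2\sqrt U$. The total variation distance is at most $H$ and returns lie in $[0,TG]$, which proves the second claim. Since $Y_b\le1$, Minkowski's inequality gives $\sqrt{U_b(\pi,f')}\le\sqrt U+H\le3\sqrt U$. ∎

**Lemma 3 (Error of one level).** *If (2) holds for level $\ell$ in round $n$, then for every $z$, every $j$ and every value of $u^\ell$,*
$$\|\alpha^\ell_{n,z,j}\|\le\tfrac12s_n(z),\qquad\big|g^\ell_j(z)-\langle\theta_j,\phi(z)\rangle-\langle\alpha^\ell_{n,z,j},\bar w^\ell+u^\ell\rangle\big|\le12s_n(z).$$

*Proof.* Write $P=4V_n$, $V^q=V_n^{\ell,q}$, $s=s_n(z)$ and $\alpha=\alpha^\ell_{n,z,j}$. The operator $C_q=P^{-1/2}V^qP^{-1/2}$ has spectrum in $[1/16,1]$. The vectors $\bar p_q=P^{-1/2}p_q$ satisfy $\bar p_{q-1}=(I-C_q)\bar p_q$ and $\|\bar p_Q\|=s/2$. Therefore
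$$\|\bar p_q\|\le(15/16)^{Q-q}\,\frac s2,\qquad\|v_q\|_{V^q}^2=\langle\bar p_q,C_q\bar p_q\rangle\le\|\bar p_q\|^2-\|\bar p_{q-1}\|^2.$$
Since $\omega_i\le1$, we obtain $\|\alpha\|^2\le\sum_q\|v_q\|^2_{V^q}\le s^2/4$. We also obtain $\sum_q\|v_q\|_{V^q}\le8s$.

Write $\theta=\theta_j$ and $\zeta_i=\langle\theta,\psi(z_i)-\phi_i\rangle$, so that $|\zeta_i|\le\eta$. By (3) and (4),
$$\langle p_q,\vartheta_q-\theta\rangle=\langle p_{q-1},\vartheta_{q-1}-\theta\rangle+\sum_{i\in\mathcal I_q}\omega_i\langle v_q,\phi_i\rangle(\bar w^\ell_{i,j}+u^\ell_{i,j}+\zeta_i)-\langle v_q,\theta\rangle.$$
Summing over $q$, the difference to be bounded equals
$$-\langle p_0,\theta\rangle+\sum_q\Big(\sum_{i\in\mathcal I_q}\omega_i\langle v_q,\phi_i\rangle\zeta_i-\langle v_q,\theta\rangle\Big).$$
We have $\sum_{i\in\mathcal I_q}\omega_i\zeta_i^2+\|\theta\|^2\le2$. By Cauchy–Schwarz, the $q$th summand is at most $\sqrt2\|v_q\|_{V^q}$ in absolute value. By the choice of $Q$,
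$$|\langle p_0,\theta\rangle|\le e^{-Q/16}\,\frac s2\,\sqrt{4+4NT\kappa^2}\le\frac s2.$$
Finally, $8\sqrt2+1/2<12$. ∎

**Lemma 4 (Comparable designs).** *With probability at least $1-2LQN^2Ke^{-\Lambda}$, condition (2) holds in every round that is reached.*

*Proof.* We work on the span of $\psi(\mathcal Z_0)$, which has dimension at most $K$. On its orthogonal complement, $V_n$ and $V_n^{\ell,q}$ equal $I$. Design matrices are set to zero after the algorithm stops.

We use Corollary 3.3 and Lemma 5.8 of Tropp (2012). Together they show that, for a fixed symmetric $H$, a random $0\preceq Z\preceq I$ and any real $\lambda$,
$$\mathbb E\operatorname{tr}e^{H+\lambda Z}\le\operatorname{tr}e^{H+(e^\lambda-1)\mathbb EZ}.\tag{9}$$

Fix $(\ell,q)$. Let $(X_m)$ and $(X_m')$ be the reference design matrices and those of $(\ell,q)$, in either order. Put
$$A_n=\sum_{m<n}(X_m-2X_m'),\qquad H_n=\frac1{4\tau}V_n^{-1/2}A_nV_n^{-1/2}.$$
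Given $\mathcal F_n$, the matrix $Z=\tau^{-1}V_n^{-1/2}X_nV_n^{-1/2}$ and its counterpart $Z'$ are i.i.d. By (1), they lie between $0$ and $I$. Let $\tilde H=H_n+Z/4-Z'/2$. Since $(e^{1/4}-1)+(e^{-1/2}-1)<0$, two applications of (9) give
$$\mathbb E[\operatorname{tr}e^{\tilde H}\mid\mathcal F_n]\le\operatorname{tr}e^{H_n}.$$

Now $H_{n+1}=C\tilde HC^\top$, where $C=V_{n+1}^{-1/2}V_n^{1/2}$ has norm at most one. The ordered eigenvalues therefore satisfy $\lambda_i(H_{n+1})\le\max\{\lambda_i(\tilde H),0\}$, so $\operatorname{tr}e^{H_{n+1}}\le\operatorname{tr}e^{\tilde H}+K$. It follows that $\mathbb E\operatorname{tr}e^{H_n}\le KN$ for $n<N$. By Markov's inequality, $A_n\preceq4\tau\Lambda V_n=V_n/2$ except with probability $KNe^{-\Lambda}$.

Take a union bound over $n$, $\ell$, $q$ and both orders. For $V'=V_n^{\ell,q}$, this gives
$$(V'-I)-2(V_n-I)\preceq V_n/2,\qquad(V_n-I)-2(V'-I)\preceq V_n/2.$$
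These inequalities imply (2). ∎

**Lemma 5 (Two standard bounds).**

*(a) If $V_0=I$ and $V_{n+1}=V_n+X_n$ with $X_n\succeq0$ of finite rank, then $\sum_{n<N}\min\{1,\operatorname{tr}(V_n^{-1}X_n)\}\le2\log\det V_N$.*

*(b) If $Y_n\in[0,1]$ is $\mathcal F_{n+1}$-measurable, then with probability at least $1-\delta$,*
$$\sum_{n<N}\mathbb E[Y_n\mid\mathcal F_n]\le2\sum_{n<N}Y_n+2\log(1/\delta).$$

*Proof.* For (a), use $\det V_{n+1}/\det V_n\ge1+\operatorname{tr}(V_n^{-1}X_n)$ and $\log(1+x)\ge\min\{1,x\}/2$. For (b), the bound $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\sum_n(\frac12\mathbb E[Y_n\mid\mathcal F_n]-Y_n)$ has mean at most one. Markov's inequality finishes the proof. ∎

## C Proof of Safety

For each level, define the *fitted noise*
$$\Delta_\ell=\|\bar w^\ell\|^2-\|\bar w^\ell+u^\ell\|^2.$$
Let $m_\ell$ count all updates (5) made so far between levels $\ell$ and $\ell+1$, with $m_L=0$. Put $S=\sum_{\ell<L}2^\ell m_\ell$. The next two lemmas bound the fitted noise from below and from above.

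**Lemma 6 (Every update fits noise).** *If (2) has held in all rounds so far, then $\sum_\ell2^\ell\Delta_\ell\ge8\Lambda S$. In particular, reconciliation ends.*

*Proof.* Consider an update at $(\ell,z,j)$. Let $a=\alpha^\ell_{n,z,j}/s_n(z)$ and $e=\bar w^\ell+u^\ell$, taken before the update. Define $a'$ and $e'$ likewise for level $\ell+1$. By Lemma 3 and the definition of a conflict,
$$\|a\|,\|a'\|\le\tfrac12,\qquad\varsigma\big(\langle a,e\rangle-\langle a',e'\rangle\big)>h.$$
The update increases $\sum_{\ell'}2^{\ell'}\Delta_{\ell'}$ by
$$2^\ell\Big(4h\varsigma\big(\langle a,e\rangle-\langle a',e'\rangle\big)-4h^2\|a\|^2-2h^2\|a'\|^2\Big)\ge2^\ell\cdot2h^2=8\Lambda\,2^\ell.$$
The sum starts at zero and changes only through updates. It never exceeds $\sum_\ell2^\ell\|\bar w^\ell\|^2$, so there are finitely many updates. ∎

**Lemma 7 (Few updates cannot fit much noise).** *With probability at least $1-10LNKd_xe^{-\Lambda}$, the following hold at the end of every reconciliation, where $n$ is the current round.*

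*(a) For every $\ell\ge2$, we have $\Delta_\ell\le2\Lambda(m_{\ell-1}+m_\ell)$.*

*(b) If $m_{L-1}=0$, then $|\langle\alpha^L_{n,z,j},\bar w^L\rangle|\le hs_n(z)$ for all $z\in\mathcal Z_0$ and all $j$.*

*Proof.* Fix $\ell\ge2$. The *record* of level $\ell$ lists, in order, the updates in which it has taken part. Each entry consists of the round $n$, the point $z\in\mathcal Z_0$, the coordinate $j$, the sign $\varsigma$, and the partner level ($\ell-1$ or $\ell+1$). There are at most $(4NKd_x)^m$ records of length $m$. Let $\mathcal G$ be generated by the randomness of the reference rollouts and of levels $1,\dots,\ell-1$.

*Step 1: replaying a fixed record.* Given a deterministic record, run the algorithm using only the reference rollouts and the levels below $\ell$. Check (2) only for these levels.

During reconciliation in round $n$, whenever these levels have no conflict, take the next unused entry with round $n$ and partner $\ell-1$. Apply its update to $u^{\ell-1}$ and continue. If no such entry remains, publish the band. Entries with $s_n(z)=0$ are ignored throughout. Each reconciliation ends, by the argument of Lemma 6 applied between consecutive entries. If the run stops early, complete the $N$ rounds of rollouts with a fixed policy.

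This replay produces $\mathcal G$-measurable policies $\tilde\pi_n$ and reference matrices $\tilde V_n$. Generate the rollouts of level $\ell$ from these policies and from its own initial states and noise. Compute $\tilde\alpha_{n,z,j}$ and $\tilde s_n$ from the resulting data. Let $\tilde u$ be the sum of the changes to $u^\ell$ that (5) prescribes for the entries of the record.

Suppose that the actual record, at the end of reconciliation in round $n$, equals the fixed record. The actual algorithm always treats the lowest conflict first. It therefore updates the pair $(\ell-1,\ell)$ only when the lower levels have no conflict. Updates of higher pairs do not change the levels below $\ell$. By induction over rounds and updates, the replay agrees with the actual run on those levels up to this moment. The two runs have then used the same policies, so $u^\ell=\tilde u$ and $\alpha^\ell_{n,z,j}=\tilde\alpha_{n,z,j}$.

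*Step 2: a martingale.* Condition on $\mathcal G$ and on the initial states of level $\ell$. Reveal $\bar w^\ell$ batch by batch in the order $q=Q,\dots,1$, and chronologically within each batch.

Consider a transition $i$ of batch $q$ in the replay. Its feature $\phi_i$ and weight $\omega_i$ are determined by the earlier noise of the same rollout. By (4), every vector $v_q$ is determined by the batches $q'>q$, which have already been revealed. Hence the block $\tilde u_i\in\mathbb R^{d_x}$ is known before $\bar w_i^\ell$ is revealed. Consequently,
$$\mathbb E\exp\big(-\langle\tilde u,\bar w^\ell\rangle-\tfrac12\|\tilde u\|^2\big)=1.\tag{10}$$

*Step 3: union bounds.* The exponent in (10) equals $\frac12(\|\bar w^\ell\|^2-\|\bar w^\ell+\tilde u\|^2)$. For a record of length $m\ge1$, it exceeds $m\Lambda$ with probability at most $e^{-m\Lambda}$. Summing over all nonempty records gives failure probability at most
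$$\sum_{m\ge1}(4NKd_xe^{-\Lambda})^m\le8NKd_xe^{-\Lambda}.$$
For the empty record, $\Delta_\ell=0$. The actual record has length $m_{\ell-1}+m_\ell$, so Step 1 and a union bound over $\ell$ prove (a).

For (b), use the replay of the empty record with $\ell=L$. For fixed $(n,z,j)$, Step 2 also applies to $\tilde u=\pm h\tilde\alpha_{n,z,j}/\tilde s_n(z)$, read as zero if $\tilde s_n(z)=0$. Except with probability $2NKd_xe^{-\Lambda}$, all the corresponding exponents in (10) are at most $\Lambda$. If $m_{L-1}=0$, this replay agrees with the actual run. Lemma 3 then gives
$$|\langle\alpha^L_{n,z,j},\bar w^L\rangle|\le(\Lambda/h+h/8)\,s_n(z)\le hs_n(z).\qquad∎$$

**Proof of Theorem 1.** Since $\mathbb E\exp(\|\bar w^1\|^2/4)=2^{D/2}$, we have $\|\bar w^1\|^2\le2D+4\Lambda$ except with probability $e^{-\Lambda}$. Intersect this event with those of Lemmas 4 and 7. The total failure probability is at most $13LQN^2Kd_xe^{-\Lambda}=\delta$.

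On this event, (2) always holds and reconciliation always ends. Consider the end of any reconciliation. Lemmas 6 and 7(a), together with $\Delta_1\le\|\bar w^1\|^2$, give
$$8\Lambda S\le2(2D+4\Lambda)+2\Lambda\sum_{\ell=2}^L2^\ell(m_{\ell-1}+m_\ell)\le4D+8\Lambda+6\Lambda S.$$
Since $\Lambda\ge1$ and $D\ge12$, it follows that
$$2^{L-1}m_{L-1}\le S\le2D+4<4D\le2^{L-1}.$$
Hence $m_{L-1}=0$ and $u^L=0$.

By Lemmas 3 and 7(b), we have $|g_j^L(z)-\langle\theta_j,\phi(z)\rangle|\le(12+h)s_n(z)$ on $\mathcal Z_0$. No neighboring levels conflict, so
$$|g_j^1(z)-\langle\theta_j,\phi(z)\rangle|\le\big((L-1)(24+h)+12+h\big)s_n(z)\le\beta s_n(z).$$
Both sides depend on $z$ only through $\phi(z)$, so the bound holds on all of $\mathcal Z$. Finally, $|\langle\theta_j,\psi(z)-\phi(z)\rangle|\le\eta$ and $s_n(z)\le\|\psi(z)\|_{V_n^{-1}}+\eta$. As $\beta\ge1$, the claim follows from (6). ∎

**Proof of Theorem 2.** Policies in $\Pi_{\rm prior}$ are safe by assumption. On the event of Theorem 1, Lemma 2 shows that every other $\pi\in\Pi^n_{\rm safe}$ satisfies
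$$J_c(\pi,f^\star)\le J_c(\pi,\mu_n)+2TG\sqrt{U_n(\pi)}\le d.\qquad∎$$

## D Proof of Sample Complexity

**Lemma 8.** *For any selection rule as in Theorem 1, with probability at least $1-\delta$, the sum of $U_n^\star(\pi_n)$ over the executed rounds is at most $W$.*

*Proof.* Let $Y_n$ be the value of $Y_{b_n}$ on the reference rollout of round $n$, and let $X_n$ be its design matrix. Set both to zero if the round is not executed.

By (6), we have $b_n\le\sqrt{d_x}\beta(s_n+3\eta)$, so $b_n^2\le2d_x\beta^2(s_n^2+9\eta^2)$. Since $2\beta^2\tau\ge1$, equation (1) gives
$$Y_n\le2d_x\beta^2\big(\operatorname{tr}(V_n^{-1}X_n)+9/N\big).$$
The weights are at most one and the net lies in $\mathcal Z$, so $\log\det V_N\le2\Gamma_{NT}$. As $\tau\le1$, Lemma 5(a) yields $\sum_nY_n\le2d_x\beta^2(4\Gamma_{NT}+9)$.

In an executed round, $\mathbb E[Y_n\mid\mathcal F_n]=U_n^\star(\pi_n)$. Lemma 5(b) and $2\log(1/\delta)\le\beta^2$ complete the proof. ∎

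**Proof of Theorem 3, claim 1.** Work on the events of Theorem 1 and Lemma 8. The algorithm does not stop in step 1. In every executed round, Lemma 2 and (7) give $U_n^\star(\pi_n)\ge d_\sigma/9$. The number of executed rounds is therefore at most $9W/d_\sigma$. This is less than $N$ by (8), because $9\cdot37\cdot26^2<3\cdot10^5$. Hence RSRL stops in step 3. ∎

**Existence of $N$.** Round $\psi$ to a net of any radius $\eta'$, obtaining $\phi'$. Then
$$\psi\psi^\top\preceq2\phi'\phi'^\top+2(\psi-\phi')(\psi-\phi')^\top.$$
For $A,A'\succeq0$ we have $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Therefore
$$\Gamma_m\le\tfrac12K(\eta')\log(1+2m\kappa^2)+m\eta'^2.$$
If $K(\eta')=O(\eta'^{-a})$, choosing $\eta'=m^{-1/(a+2)}$ gives $\Gamma_m=\tilde O(m^{a/(a+2)})$. In this case $L$, $Q$ and $\Lambda$ are logarithmic. The right side of (8) is then $o(N)$, which proves the last statement of Theorem 3. ∎

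## E Proof of Optimality

**Lemma 9.** *If the band of round $n$ is valid and (7) is infeasible, then $\Pi_\varepsilon^{\star,c}\subseteq\Pi^n_{\rm safe}$.*

*Proof.* By infeasibility and Lemma 2,
$$\pi\in\Pi^n_{\rm safe}\implies U_n^\star(\pi)<9d_\sigma.\tag{11}$$
Conversely, let $\pi\in\Pi_\varepsilon^\star$ satisfy $U_n^\star(\pi)<10d_\sigma$. By Lemma 2 and $8\sqrt{10}<26$,
$$J_c(\pi,\mu_n)+2TG\sqrt{U_n(\pi)}\le d-\varepsilon+8TG\sqrt{U_n^\star(\pi)}\le d.$$
Thus $\pi\in\Pi^n_{\rm safe}$. Together with (11), this shows that $U_n^\star$ takes no value in $[9d_\sigma,10d_\sigma)$ on $\Pi^\star_\varepsilon$.

Next, $U_n^\star$ is continuous in the supremum norm. Indeed, $f^\star$ and $b_n$ are continuous. Along a convergent sequence of policies, the trajectory densities with respect to $\rho_0\otimes\mathrm{Leb}$ converge pointwise, and so do the bounded integrands $Y_{b_n}$. Scheffé's lemma and dominated convergence give continuity.

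Consider a path in $\Pi_\varepsilon^\star$ that starts in $\Pi_{\rm prior}$. By (11), $U_n^\star<9d_\sigma$ at its start. By the intermediate value theorem, this holds along the whole path. The endpoint therefore belongs to $\Pi^n_{\rm safe}$. ∎

**Proof of Theorem 3, claim 2.** Let $n$ be the final round and let $\pi\in\Pi_\varepsilon^{\star,c}$. By Lemma 9, $\pi\in\Pi^n_{\rm safe}$, so $J_r(\pi,\mu_n)\le J_r(\hat\pi,\mu_n)$. Both policies have $U_n<d_\sigma$. Two applications of Lemma 2 give
$$J_r(\pi,f^\star)-J_r(\hat\pi,f^\star)\le4TG\sqrt{d_\sigma}\le\varepsilon.\qquad∎$$

**Proof of Proposition 1.** The proofs of safety and of claim 2 use only a valid band, which Lemma 1 provides.

For termination, let $X_n$ be the unweighted design matrix of episode $n$ for the features $k(z,\cdot)/\sigma_w$. Let $V_n=I+\sum_{m<n}X_m$. Then $\sum_t\sigma_{n,j}(z_t)^2/\sigma_w^2=\operatorname{tr}(V_n^{-1}X_n)$, so
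$$Y_{b_n}\le d_x\beta_N^2\min\{1,\operatorname{tr}(V_n^{-1}X_n)\}.$$
By Lemma 5, $\sum_nU_n^\star(\pi_n)\le8d_x\beta_N^2\log\det(V_N)/2+2\log(1/\delta)$ with probability at least $1-\delta$. To obtain the stated constant, note that $d_x\beta_N^2\ge2$, so in fact
$$Y_{b_n}\le d_x\beta_N^2\min\{\tfrac12,\operatorname{tr}(V_n^{-1}X_n)\}.$$
Since $\min\{\frac12,x\}\le1.24\log(1+x)$, the proof of Lemma 5(a) gives $\sum_nY_{b_n}\le2.48\,d_x\beta_N^2\gamma_{NT}(k)$. Since $e^{-y}\le1-y/1.6$ on $[0,1]$, Lemma 5(b) holds with $1.6$ in place of $2$. Hence, with probability at least $1-\delta$,
$$\sum_nU_n^\star(\pi_n)\le4d_x\beta_N^2\gamma_{NT}(k)+2\log(1/\delta).$$
Each executed episode contributes at least $d_\sigma/9$, so fewer than $N$ are executed. ∎

**Proof of Proposition 2.** Work on the events of Theorem 1 and Lemma 8. Safety follows as in Theorem 2. If (7) is feasible, the regret of the round is at most $TG\le9TG\,U_n^\star(\pi_n)/d_\sigma$. Otherwise, $\pi\in\Pi^n_{\rm safe}$ by Lemma 9, and Lemma 2 gives
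$$J_r(\pi,f^\star)\le J_r(\pi_n,\mu_n)+2TG\sqrt{U_n(\pi_n)}\le J_r(\pi_n,f^\star)+8TG\sqrt{U_n^\star(\pi_n)}.$$
Sum over rounds and apply Cauchy–Schwarz and Lemma 8. ∎

## F Proof of the Lower Bound

The functions $g_a$ below are those of Ma and Scarlett (2026). We use them as the drift of a random walk, which yields the sharp dependence on the horizon.

**An optimal design.** Let $m=nT$. For a probability measure $\chi$ on $\mathcal A$, put $V=I+m\,\mathbb E_\chi[\psi\psi^\top]$. Choose $\chi$ to maximize $\log\det V$. A maximizer exists by weak compactness, because $a\mapsto\psi(a)\psi(a)^\top$ is continuous in trace norm.

Let $d_{\rm eff}=\operatorname{tr}(I-V^{-1})=m\,\mathbb E_\chi\|\psi\|_{V^{-1}}^2$. Differentiating in the direction of a point mass gives
$$\|\psi(a)\|^2_{V^{-1}}\le d_{\rm eff}/m\quad\text{for all }a,\ \text{with equality for }\chi\text{-almost every }a.\tag{12}$$
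Empirical measures are admissible, so $\log\det V\ge2\Gamma_m$. Apply $\log(1+x)\le(1+\log(1+x))\frac x{1+x}$ to the eigenvalues of $V-I$, which are at most $m\kappa^2$. With the hypothesis on $n$, this yields
$$d_{\rm eff}\ge\frac{2\Gamma_m}{1+\log(1+m\kappa^2)}\ge2704\,\frac{n\varepsilon^2}{T^2G^2}\ge2704.\tag{13}$$

**The instances.** Let $\lambda=26\varepsilon/(GT^{3/2})$, so that $\lambda\sqrt T\le1$. Define
$$\theta_a=\frac{\lambda m}{d_{\rm eff}}V^{-1}\psi(a),\qquad g_a(a')=\langle\theta_a,\psi(a')\rangle.$$
By (12) and (13), $\|\theta_a\|^2\le m\lambda^2/d_{\rm eff}\le1/4$. Moreover, $g_a(a)=\lambda$ for $\chi$-almost every $a$. Since $m\,\mathbb E_\chi[\psi\psi^\top]\preceq V$, we also have
$$\mathbb E_{a\sim\chi}\,g_a(a')^2\le\lambda^2/d_{\rm eff}\qquad\text{for every }a'.\tag{14}$$

Take $d_x=1$, $x_0=0$, $\mu(x,a')=x$, $r(x,a')=G\,\mathbf 1\{x>0\}$, $c\equiv0$ and $d=TG$. Let $\Pi=\Pi_{\rm prior}$ contain all measurable policies. The dynamics $f_a(x,a')=x+\sigma_wg_a(a')$ satisfy $\|f_a-\mu\|_k=B\|\theta_a\|\le B$.

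**Each policy is good for few instances.** Under $\mu$, every policy has return $J_0=G(T-1)/2$. The standard normal distribution function satisfies $\Phi(x)\ge1/2+x/3$ on $[0,1]$. For $\chi$-almost every $a$, always playing $a$ under $f_a$ therefore earns at least
$$J_0+\frac{G\lambda}3\sum_{t=1}^{T-1}\sqrt t\ \ge\ J_0+\frac{G\lambda T^{3/2}}{13}=J_0+2\varepsilon.$$
So an $\varepsilon$-optimal policy $\pi$ for $f_a$ earns at least $J_0+\varepsilon$.

The Kullback–Leibler divergence from its trajectory law under $\mu$ to that under $f_a$ is $\frac12\mathbb E_\pi^\mu\sum_tg_a(a_t)^2$. By Pinsker's inequality, such a policy must satisfy
$$\mathbb E^\mu_\pi\sum_tg_a(a_t)^2\ge\frac{4\varepsilon^2}{T^2G^2}.$$
By (14) and Markov's inequality, a fixed policy is $\varepsilon$-optimal only for a set of $a$ with $\chi$-measure at most $169/d_{\rm eff}\le1/16$.

**The instances are hard to distinguish.** Let $P_0$ and $P_a$ be the laws of the algorithm's history and output under $\mu$ and $f_a$. By the chain rule and (14),
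$$\mathbb E_\chi\mathrm{KL}(P_0\|P_a)\le\frac{m\lambda^2}{2d_{\rm eff}}\le\frac18.$$
The inequalities of Pinsker and Jensen give $\mathbb E_\chi\mathrm{TV}(P_0,P_a)\le1/4$. Under $P_0$, the law of the output does not depend on $a$. The success probability averaged over $a\sim\chi$ is therefore at most $1/16+1/4<1/2$. This proves Theorem 4. ∎
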